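# The minimal dissipation of learning a rule online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical system that learns from examples it cannot revisit has to produce entropy. We determine how much when the teacher is a single neuron with $N$ weights, Gaussian inputs, finitely many labels and generative exponent $k\ge2$. We compute a length $\mathcal L$, with $\mathcal L^2$ of order $N^{1+k/2}$ for odd $k$ and $N^{1+k/2}\ln^2N$ for even $k$. Every learner that recovers the teacher from $P\gg\mathcal L^2/N$ examples dissipates at least $(1-o(1))\mathcal L^2/P$, whatever its memory and computing power. For $\mathcal L^2/N\ll P\ll\mathcal L^2$, an explicit learning rule attains this value, constant included, if each update runs at its Landauer limit. For $P\ll\mathcal L^2/N$, the dissipation per weight diverges. Up to the logarithms for even $k$, the second law thus singles out the sample size $N^{k/2}$ at which learning is conjectured to become computationally tractable. We also show that, for finite problems with $n$-bit examples, polynomially many examples with dissipation $O(\ln n)$ are as powerful as polynomially many statistical queries of inverse-polynomial tolerance, and no more, up to an arbitrarily small constant loss in performance.

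## I. Introduction

Learning consumes two resources, examples and free energy. Statistical mechanics gives a detailed account of the first. Many rules have a sample size below which they cannot be learnt, and a larger one below which no polynomial-time algorithm is known. The interval between the two is the hard phase [1].

Less is known about the second resource. Goldt and Seifert [2,3] bounded the information that a neural network acquires by the free energy that it spends, and computed the resulting efficiency for several learning algorithms. Two problems close Ref. [3]: to find the thermodynamically best algorithm, and to locate the thermodynamic limits of learning relative to the statistical and computational ones.

Later work has produced speed limits for training dynamics [4–6] and cost estimates for particular machines and algorithms [7,8]. A learner that keeps access to its data can operate reversibly [9]. These results do not identify the least dissipation over all learners that see each example once. Memory–sample lower bounds [10–12] concern such learners, but they restrict the number of internal states, which we leave free.

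Here we address both problems for a teacher neuron with Gaussian inputs. For generative exponent $k\ge2$, we find the minimal dissipation to leading order throughout the range in which it is large compared with $k_BT$ but small per weight. We also give a rule that attains it on ideal hardware. This range begins at $N^{k/2}$ examples, times $\ln^2N$ for even $k$. The same power $N^{k/2}$ is the threshold for statistical-query and low-degree algorithms [13,14], but our bound needs no computational assumption. A second theorem shows that the link with statistical queries [15] holds for all finite learning problems.

Sections II and III define the model and its dissipation. Section IV gives a general speed limit, which we apply to the neuron in Sec. V. Section VI characterises nearly reversible learning, and Sec. VII lists what remains open. The proofs are in the appendices.

## II. Teachers, examples and learners

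A teacher $T$ is drawn from a prior $\mu$. Given $T$, the examples $Z_1,\dots,Z_P$ are independent with law $D_T$. We write $\mathbb E_T$ for averages over $D_T$.

A *learner* has a state $W_t$ in an arbitrary standard Borel space. The initial state is independent of the teacher and the examples. The state $W_t$ is drawn from a kernel that depends on $t$, $W_{t-1}$ and $Z_t$, after which $Z_t$ is withdrawn. Any record of past examples is part of $W_t$.

Our main example is a *teacher neuron*. Here $T$ is uniform on the unit sphere of $\mathbb R^N$ and $Z=(\xi,y)$. The input is $\xi\sim\mathcal N(0,I_N)$, and the label $y$ is drawn from a channel $p(y|x)$ with $x=T\cdot\xi$. The channel is known, does not depend on $N$, and may be deterministic. It has finitely many labels, each with marginal probability $p(y)>0$, and $y$ is not independent of $x$.

With the monic Hermite polynomials $\mathrm{He}_i$, define
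$$\zeta_i(y)=\mathbb E[\mathrm{He}_i(x)\,|\,y],\qquad k=\min\{i\ge1:\zeta_i\not\equiv0\},\qquad \lambda=\mathbb E\,\zeta_k(y)^2 .$$
The integer $k$ is the generative exponent [13]. The perceptron $y=\operatorname{sgn}x$ has $k=1$ and $\lambda=2/\pi$. The rule $\operatorname{sgn}(x^2-1)$ has $k=2$, and the reversed wedge $\operatorname{sgn}[x(x^2-2\ln2)]$ has $k=3$.

Fix an accuracy $m\in(0,1)$. A sequence of learners is *successful* if it computes from $W_P$ a unit vector $\hat T$ with $\Pr(|T\cdot\hat T|\ge m)\to1$ as $N\to\infty$.

## III. Dissipation

While $Z_t$ is present, the learner is driven by a protocol that depends only on $t$ and $Z_t$. It releases a mean heat $Q_t$ into a bath with $k_BT=1$. The second law for the ensemble with fixed $T$ and $Z_t$ reads
$$Q_t\ge S(W_{t-1}|T,Z_t)-S(W_t|T,Z_t).\tag{1}$$
Given $T$, the example $Z_t$ is independent of $W_{t-1}$. Summing over $t$ therefore gives
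$$\Delta S^{\rm tot}\equiv\Delta S(W|T)+Q\ \ge\ \Sigma\equiv\sum_{t=1}^P\Sigma_t,\qquad \Sigma_t\equiv I(W_t:Z_t\,|\,T).\tag{2}$$
We call $\Sigma$ the *dissipation*. It is the non-predictive information of Still et al. [16], conditioned on the teacher.

The Langevin networks of Ref. [3] obey (2) when each example is shown once. Their weights are statistically identical and initially independent, so $N[\Delta S(w_n)+\Delta Q_n]\ge\Sigma$. The efficiency defined there consequently satisfies $\eta\le N\ln2/\Sigma$.

We call a learner *invertible* if every update is a one-to-one, piecewise smooth map of the state for each fixed example. The right side of (1) then equals $S(W_{t-1}|Z_t)-S(W_t|Z_t)$. This is the Landauer limit of the update [17], and it does not involve the unknown teacher. An invertible learner run at that limit has $\Delta S^{\rm tot}=\Sigma$. Our lower bounds hold for any hardware obeying (1), while our upper bounds refer to this ideal.

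The simplest invertible operation is *accumulation*. The learner freezes its present state $V$ and takes a fresh register $U_0\sim\mathcal N(0,I_d)$. For each of $n$ examples it adds $\phi(V,Z_t)/n$ to the register. Translations preserve entropy, and the Gaussian maximises entropy at fixed covariance, so these steps dissipate
$$S(U_n|V,T)-S(U_0)\le\frac1{2n}\,\mathbb E\operatorname{tr}\operatorname{Cov}(\phi\,|\,V,T).\tag{3}$$

## IV. A speed limit for learning

We measure progress by the rank of the true teacher. Given $W_t$, order all teachers by decreasing posterior density with respect to $\mu$. To break ties, we append to $T$ an independent uniform variable. Let $E_t$ be the set of teachers that precede the true one, and put $\kappa_t=-\ln\mu(E_t)$.

Suppose that $D_T=r_TD_0$ for a probability measure $D_0$. Define
$$\mu_z(dT)=r_T(z)\,\mu(dT),\qquad Y_E(z)=\frac{\mu_z(E)}{\mu(E)}-1 .$$
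Thus $Y_E$ measures how well the knowledge $T\in E$ predicts an example. Let $\tilde Z\sim D_T$ be an example that the learner has not seen.

**Proposition.** *For a bounded non-decreasing function $F$, let*
$$\Psi_t=\mathbb E\,F\big(-\ln\mu_{\tilde Z}(E_t)\big),\qquad X_t=F\big(\kappa_t-\ln[1+Y_{E_t}(\tilde Z)]\big)-F(\kappa_t).$$
*Then every learner satisfies*
$$\Psi_P-\Psi_0\le\Sigma+\sum_{t=1}^P\mathbb E\big[e^{-X_t}-1+X_t\big].\tag{4}$$

The proof is in Appendix A. To see what (4) means, suppose that $Y_E$ is small, with root mean square at most $\chi(\kappa)$ for sets of mass $e^{-\kappa}$. The choice $F'=\beta/\chi$ gives approximately $\beta\int d\kappa/\chi\le\Sigma+P\beta^2/2$. Optimising $\beta$ suggests
$$\Sigma\gtrsim\frac{\mathcal L^2}{P},\qquad\mathcal L=\int\frac{d\kappa}{\sqrt2\,\chi(\kappa)} .$$
This has the form of a thermodynamic-length bound [18], with the number of examples in the role of time. Progress is cheap only where the learner can already generalise. The next section turns this heuristic into a sharp theorem.

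## V. The cost of learning a single neuron

### A. The minimal dissipation

Let $J=\{k,k-2,\dots\}$, ending at 1 or 2, and let $n_j=(k-j)/2$. Define
$$\lambda_j=\frac{\lambda}{j!\,n_j!\,(2N)^{n_j}},\qquad\chi(\kappa)^2=\sum_{j\in J}\lambda_j\Big(\frac{2\kappa}N\Big)^j,\qquad\mathcal L=\int_1^N\frac{d\kappa}{\sqrt2\,\chi(\kappa)} .\tag{5}$$
For even $k$, the integral is dominated by the range in which the term $j=2$ is largest. This range is $\kappa\le N$ for $k=2$ and $\kappa\lesssim\sqrt N$ for $k\ge4$. For odd $k$, we substitute $\kappa=u\sqrt N/2$. With $g$ standard normal, we obtain
$$\mathcal L^2\sim\begin{cases}\dfrac{1}{4\lambda}\,N^2\ln^2N,&k=2,\\[2mm]\dfrac{(k-2)!!}{16\lambda}\,N^{1+k/2}\ln^2N,&k\ge4\text{ even},\\[2mm]\dfrac{k!}{8\lambda}\,N^{1+k/2}\left(\displaystyle\int_0^\infty\frac{du}{\sqrt{\mathbb E(u+g)^k}}\right)^{2},&k\ge3\text{ odd}.\end{cases}\tag{6}$$
For the reversed wedge, $\mathcal L^2\approx4.87\,N^{5/2}$. For $k=2$, the factor $1/\lambda$ is the spectral recovery threshold of Ref. [19].

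**Theorem 1.** *Fix a teacher neuron and an accuracy $m\in(0,1)$, and let $N\to\infty$. For $k\ge2$ the following hold.*

*(a) If $P\gg\mathcal L^2/N$, every successful learner has $\Sigma\ge(1-o(1))\,\mathcal L^2/P$.*

*(b) If $\mathcal L^2/N\ll P\ll\mathcal L^2$, there is a successful invertible learner with $\Sigma\le(1+o(1))\,\mathcal L^2/P$.*

*(c) If $P\ll\mathcal L^2/N$, every successful learner has $\Sigma/N\to\infty$.*

*For $k=1$ and $P\gg N$, the least dissipation of a successful learner satisfies*
$$(1-\epsilon_m-o(1))\,\frac{m^2N^2}{2\lambda P}\le\Sigma\le\frac{1+o(1)}{1-m^2}\,\frac{m^2N^2}{2\lambda P},\tag{7}$$
*where $\epsilon_m\to0$ as $m\to0$.*

This is our first main result. The lower bounds are proved in Appendices B and C, and the upper bounds in Appendix D.

The dissipation per weight can be made to vanish above the scale $\mathcal L^2/N$, and it diverges below that scale. Below it, the efficiency $\eta$ of every successful network therefore tends to zero. This happens even though order $N$ examples suffice statistically [14]. For $k\ge2$ the leading cost does not depend on $m$, since almost all of it is spent before the overlap with the teacher becomes macroscopic.

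### B. The optimal rule

Let $H_k(\xi)$ be the Hermite tensor, defined by $\langle H_k(\xi),v^{\otimes k}\rangle=\mathrm{He}_k(v\cdot\xi)$ for unit $v$. Tracing out $n_j$ pairs of indices gives symmetric tensors
$$M_j(Z)=\lambda^{-1}\zeta_k(y)\operatorname{tr}^{n_j}H_k(\xi),\qquad\mathbb E_TM_j=T^{\otimes j}.$$
Such partial traces, and related smoothed gradients, are known to be sample-efficient [13,20,21]. The new element is their weighting.

Put $\beta=\sqrt2\,\mathcal L/P$. The weights start from $w_0\sim\mathcal N(0,I_N)$ and move by
$$w\mapsto w+u_t(w,Z),\qquad u_t=\sum_{j\in J}g_{t,j}\,M_j(Z)[w^{j-1}],\tag{8}$$
where $[w^{i}]$ denotes contraction with $i$ copies of $w$.

For even $k$, the only non-zero rate is $g_{t,2}=g\equiv\beta\sqrt{\lambda_2}/N$. For odd $k$, the rates follow a deterministic schedule that starts from $\bar x_0=1$:
$$g_{t,j}=\frac{\beta\lambda_j(\bar x_t/N)^j}{\chi(\bar x_t^2/2)},\qquad\bar x_{t+1}=\bar x_t+\frac{\beta\chi(\bar x_t^2/2)}{\bar x_t}.\tag{9}$$
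In both cases
$$\sum_jg_{t,j}^2\,N^j/\lambda_j=\beta^2,\tag{10}$$
which makes the dissipation per example asymptotically constant.

The full learner skips rare large updates and finishes with a few accumulations of negligible cost. For $k=2$, Eq. (8) is a label-modulated Oja rule [22] without normalisation. For the perceptron, the upper bound in (7) is attained by accumulating $y\xi$. Hebbian learning is thus optimal in the limit of small $m$, where $\Sigma\simeq\pi m^2N^2/(4P)$.

## VI. Which rules can be learnt reversibly

Now consider any problem with finite sets of teachers, examples and decisions, and a payoff in $[0,1]$ for each pair of teacher and decision. Let $\mathcal Z$ be the set of examples, and let $\Sigma(T)$ be the dissipation for a fixed teacher. A *statistical query* of tolerance $\tau$ is a function $\phi:\mathcal Z\to[0,1]$, which an oracle answers with any number within $\tau$ of $\mathbb E_T\phi$ [15]. An algorithm *earns* $v$ if its mean payoff is at least $v$ for every teacher and every admissible oracle.

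**Theorem 2.** *Let $0<\epsilon<1$.*

*(a) Suppose that $q$ queries of tolerance $\tau$ earn $v$. Let $P$ be a multiple of $q$ with $P\ge q\tau^{-2}\ln(2q/\epsilon)$. Then an invertible learner earns $v-\epsilon$ from $P$ examples, with*
$$\Sigma(T)\le\frac{q^2\ln(2q/\epsilon)}{2\tau^2P}\quad\text{for all }T.$$

*(b) Suppose that a learner earns $v$ from $P$ examples, with $\Sigma(T)\le\Sigma$ for all $T$. Then a randomised algorithm earns $v-2\epsilon$ from*
$$q=\big\lceil CP^4\epsilon^{-8}e^{16\Sigma/\epsilon^2}\ln|\mathcal Z|\big\rceil$$
*queries of tolerance $\epsilon/q$. The constant $C$ is absolute.*

This second main result is proved in Appendix E. It ignores running time. For $n$-bit examples and constant $\epsilon$, it identifies learning from polynomially many examples at dissipation $O(\ln n)$ with statistical-query learning. Whenever dissipation $O(\ln n)$ suffices, so does dissipation $\mathrm{poly}(n)/P$.

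The order $\ln n$ cannot be increased, as a point–line example in the spirit of Ref. [23] shows. Let $T$ be a point of $\mathbb F_p^2$ and $Z$ a random line through it. Storing two lines dissipates $2\ln(p+1)$ and identifies $T$ with probability $p/(p+1)$. The incidence matrix $A$ obeys $AA^\top=pI+\mathbf 1\mathbf 1^\top$, so the mean of any query has variance at most $1/(p+1)$ over $T$. By Chebyshev's inequality, identifying $T$ requires $q/\tau^2=\Omega(p)$. Now take $p=n^{\omega(1)}$ and pad the examples to $n$ bits.

Analogous equivalences are known for local privacy [24] and for bounded communication [25], and Ref. [26] gives related lower bounds for pan-private streaming. Small $\Sigma$ is a different constraint. It limits what a single state reveals about the current example, whereas two consecutive states may reveal that example completely.

## VII. Concluding perspectives

For teacher neurons with $k\ge2$ and $\mathcal L^2/N\ll P\ll\mathcal L^2$, examples and free energy can be exchanged at the exact rate $P\Sigma\simeq\mathcal L^2$. The dissipation per weight changes from vanishing to diverging at the upper end of the hard phase, up to logarithms for even $k$.

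Three questions remain. We have not determined how fast the dissipation per weight diverges below the threshold. For the perceptron, the bounds (7) meet only as $m\to0$. Finally, our upper bounds assume updates at the Landauer limit, and we do not claim that overdamped Langevin weights reach them.

## Appendices

In Appendices B–D, constants $c,C$ may depend on the channel and on fixed indices. The symbol $o_\delta(1)$ denotes a quantity that vanishes when first $N\to\infty$ and then $\delta\to0$. Besides Wick's formula and standard facts about spherical harmonics, we use three results.

* **Hypercontractivity** [27]. A Hilbert-space-valued polynomial $f$ of degree $d$ in Gaussian variables has $\|f\|_n\le(n-1)^{d/2}\|f\|_2$ for $n\ge2$.
* **Spherical marginals** [28]. The law of $\sqrt N\,T_1$ is within $O(1/N)$ of the standard normal law in total variation.
* **Freedman's inequality** [29]. A martingale with increments bounded by $b$ and total conditional variance at most $v$ ever deviates by $a$ from its start with probability at most $2e^{-a^2/(2v+2ab)}$.

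## Appendix A: Derivation of inequality (4)

Let $\ell_t(T,w)$ be the posterior density. Given $(W_{t-1},Z_t,W_t)$, the teacher has a law proportional to $\ell_{t-1}(T,W_{t-1})\,\mu_{Z_t}(dT)$.

Take any ordering of the teachers without ties. Under $\mu_z$, the $\mu_z$-mass of the teachers preceding $T$ is uniformly distributed. By the rearrangement inequality, the posterior mean of a decreasing function of this mass is largest for the ordering by $\ell_{t-1}$.

The triples $(T,W_{t-1},Z_t)$ and $(T,W_{t-1},\tilde Z)$ have the same law. Comparing with the ordering by $\ell_t$ therefore gives
$$\Psi_{t-1}\ge\mathbb E\,F\big(-\ln\mu_{Z_t}(E_t)\big).$$
Let $X_t'$ be $X_t$ with $Z_t$ in place of $\tilde Z$. Then $\Psi_t-\Psi_{t-1}\le\mathbb EX_t-\mathbb EX_t'$.

The relative entropy of $(T,W_t,Z_t)$ with respect to $(T,W_t,\tilde Z)$ is $\Sigma_t$. Its variational formula yields
$$-\mathbb EX_t'\le\Sigma_t+\ln\mathbb Ee^{-X_t}\le\Sigma_t+\mathbb Ee^{-X_t}-1 .$$
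Summing over $t$ proves (4). ∎

We shall also need the bound
$$\Pr\big(1+Y_{E_t}(\tilde Z)\le s\big)\le s.\tag{A1}$$
Given $W_t$, the posterior is a mixture of the measures $\mu(\cdot|G)$, where $G$ runs over the superlevel sets of $\ell_t$. For $T\in G$ we have $E_t\subset G$, so the event in (A1) implies $\mu_z(E_t)\le s\mu(G)$. The teachers with this property have $\mu_z$-mass at most $s\mu(G)$. Dividing by $\mu(G)$ and integrating over $D_0(dz)$ gives (A1).

## Appendix B: What a set of teachers can predict

Let $\bar p(y|\xi)=\int p(y|T\cdot\xi)\,\mu(dT)$ and $\mathcal G=\{\xi:|\,|\xi|^2/N-1|\le c_0\}$. For small $c_0$ and large $N$, the bound on spherical marginals gives $\bar p/p\in[1/2,2]$ on $\mathcal G$. It also gives $\bar p/p\to1$ in probability.

Under the reference measure $D_0$, the input is Gaussian. The label has law $\bar p(\cdot|\xi)$ on $\mathcal G$ and law $p$ elsewhere. Then $r_T\le\Lambda\equiv2/\min_yp(y)$, and $\mu_z$ is a probability measure for $\xi\in\mathcal G$. The complement of $\mathcal G$ has probability at most $2e^{-cN}$.

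Put $b(\kappa)=\kappa/N$ for $k\ge2$, and $b(\kappa)=\sqrt{\kappa/N}$ for $k=1$.

**Lemma 1.** *Let $\mu(E)\ge e^{-\kappa}$ with $1\le\kappa\le N$. Under $D_0$:*

*(i) $\|Y_E\|_n\le C_n\chi(\kappa)$ for every fixed $n\ge2$;*

*(ii) $\|Y_E\|_2\le(1+o_\delta(1))\chi(\kappa)$ if $1/\delta\le\kappa\le2\delta N$;*

*(iii) $\mathbb E\exp(c|Y_E|/b(\kappa))\le C$.*

We have $|Y_E|\le\Lambda$, $\chi^2\ge c(\kappa/N)^k$ and $b\ge1/N$. The complement of $\mathcal G$ is therefore harmless in all three claims.

**Harmonic components.** Let $f=1_E/\mu(E)$, averaged over the tie-breaking variable. Let $f_j$ be its component among the spherical harmonics of degree $j$, a space of dimension $d_j\ge(N-1)^j/j!$. We claim that
$$\|f_j\|_2^2\le(2\kappa+2j+2)^j/j!\,.\tag{B1}$$
The argument is the usual proof of a level-$j$ inequality, using the moment bound of Ref. [30].

Let $h(T)=\langle A,T^{\otimes j}\rangle$ be a harmonic of unit norm, with $A$ symmetric and traceless. For a standard Gaussian vector $G$, we have $j!\|A\|^2=\mathbb Eh(G)^2=\mathbb E|G|^{2j}$.

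In Wick's formula for $\mathbb Eh(G)^{2n}$, pairings that contract a copy of $A$ with itself vanish. Every other pairing is at most $\|A\|^{2n}$ by Cauchy–Schwarz. Dividing by $\mathbb E|G|^{2jn}\ge(\mathbb E|G|^{2j})^n$ gives
$$\int h^{2n}d\mu\le\frac{(2jn-1)!!}{j!^n}\le\frac{\sqrt2\,(2jn/e)^{jn}}{j!^n}.$$
By Hölder's inequality, $(\int fh\,d\mu)^2\le(e^\kappa\int h^{2n}d\mu)^{1/n}$. The choice $n=\lceil(\kappa+1)/j\rceil$ proves (B1).

**Proof of (i) and (ii).** On $\mathcal G$ we have $Y_E=\Delta\,p/\bar p$, where
$$\Delta(\xi,y)=\frac1{p(y)}\int p(y|T\cdot\xi)\,(f(T)-1)\,\mu(dT).$$
We estimate $\Delta$ under the measure in which $\xi$ is Gaussian and $y\sim p$ is independent of it.

The expansion $p(y|x)/p(y)=\sum_i\zeta_i(y)\mathrm{He}_i(x)/i!$ gives an orthogonal decomposition $\Delta=\sum_{i\ge k}\Delta_i$. With $c_i=\mathbb E\zeta_i^2/i!$, whose sum is finite,
$$\|\Delta_i\|_2^2=c_i\iint(T\cdot T')^i\,(f(T)-1)(f(T')-1)\,d\mu\,d\mu .$$
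Expand $t^i=\sum_jb_{ij}Q_j(t)$ in Gegenbauer polynomials with $Q_j(1)=1$. Only degrees $j=i-2l$ occur, and for fixed $i$ we have $b_{ij}\sim i!/(j!\,l!\,(2N)^l)$. The addition theorem and (B1) give
$$\|\Delta_i\|_2^2=c_i\sum_{j\ge1}b_{ij}\frac{\|f_j\|_2^2}{d_j}\le c_i\sum_{j\ge1}b_{ij}\Big(\frac{2\kappa+2j+2}{N-1}\Big)^j .$$
For $i=k$, this is $O(\chi^2)$ in general and $(1+o_\delta(1))\chi^2$ in the range of (ii).

For fixed $i>k$, it is $O(s_i)$, where $s_i=\sum(\kappa/N)^jN^{-(i-j)/2}$ and the sum runs over $1\le j\le i$ with $j\equiv i\pmod 2$. Comparing terms shows that $s_{i+1}\le(\kappa/N+1/\kappa)s_i$. Since $s_k\asymp\chi^2$, each such degree contributes $O(\chi^2)$ in general and $o_\delta(1)\chi^2$ in the range of (ii).

Now split $\Delta=\Delta_<+\Delta_\ge$ at degree $2nk$, for an integer $n\ge2$. Because $f\le e^\kappa$ and $\sqrt N\,T\cdot T'$ is sub-Gaussian,
$$\|\Delta_\ge\|_2^2\le C\iint(T\cdot T')^{2nk}(f(T)+1)(f(T')+1)\,d\mu\,d\mu\le C(\kappa/N)^{nk}\le C\chi^{2n}.$$
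Hypercontractivity gives $\|\Delta_<\|_n\le C\chi$. As $\Delta$ is bounded, $|\Delta|^n\le2^n|\Delta_<|^n+C\Delta_\ge^2$. This proves (i).

The same estimates give $\|\Delta\|_2\le(1+o_\delta(1))\chi$ in the range of (ii). Passing to $Y_E$ under $D_0$ inserts a factor $p/\bar p$ into the second moment. This factor is bounded and tends to 1 in probability, so the bound on $\|\Delta\|_4$ yields (ii).

**Proof of (iii).** Fix $y$ and $|\xi|$ with $\xi\in\mathcal G$, and let $\hat\xi=\xi/|\xi|$. The Funk–Hecke formula gives $Y_E=\sum_{j\ge1}a_jf_j(\hat\xi)$, with $\sum_jd_ja_j^2\le\Lambda^2$.

Let $f'$ be the normalised indicator of a set of directions of mass at least $e^{-\tau}$, where $\tau\ge1$. The mean of $Y_E$ on this set is at most $\sum_j|a_j|\|f_j\|_2\|f_j'\|_2$ in absolute value. Put $j_*=\lceil\max(\kappa,\tau)\rceil+1$.

For $2\le j\le j_*$, we use (B1) for both $f$ and $f'$, together with $j!\ge(j/e)^j$. This bounds the $j$th term by
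$$\Lambda\Big(\frac{4e(\kappa+j+1)(\tau+j+1)}{j(N-1)}\Big)^{j/2}\le\Lambda\Big(\frac{C\kappa\tau}N\Big)^{j/2}.$$
The terms with $j>j_*$ sum to at most $\Lambda e^{j_*}d_{j_*}^{-1/2}\le\Lambda(C\kappa\tau/N)^{j_*/2}$.

When $\kappa\tau/N$ is small, the terms with $j\ge2$ thus sum to $O(\kappa\tau/N)$. When it is not small, we use $|Y_E|\le\Lambda$. Applying this to the sets on which $\pm Y_E$ is large shows that, outside conditional probability $2e^{-\tau}$,
$$|Y_E|\le C\big(|a_1|\sqrt{\kappa\tau}+\kappa\tau/N\big).$$

For $k=1$, the bound $|a_1|\le\Lambda/\sqrt N$ makes the right side at most $C\tau b$.

For $k\ge2$, note that $|\xi|\,\bar p\,a_1$ is the mean of $x\,p(y|x)$ for $x=|\xi|T_1$. This mean vanishes for standard normal $x$. The bound on spherical marginals and Cauchy–Schwarz therefore give
$$\sqrt N|a_1|\le C\big(|\,|\xi|^2/N-1|+N^{-1/2}\big).$$
For $\tau\le N$, this is at most $C\sqrt{\tau/N}$ outside probability $2e^{-\tau}$. Hence $|Y_E|\le C\tau b$ again, and for $\tau>N$ that bound is trivial. So $Y_E/b$ has uniformly exponential tails, which proves (iii). ∎

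## Appendix C: Derivation of the lower bounds in Theorem 1

Fix a small $\delta<m^2/2$ and any $\beta>0$. Let $F(-\infty)=0$. Let $F'=\varphi\equiv\min(\beta/\chi,\ \delta/b)$ on $I_\delta=[1/\delta,\delta N]$, and $F'=0$ elsewhere. We shall prove that, uniformly in $\beta$ and $P$,
$$\Sigma\ge(1-o_\delta(1))\int_{I_\delta}\varphi\,d\kappa-\frac{1+o_\delta(1)}2P\beta^2 .\tag{C1}$$

**End points.** At $t=0$ and on $\mathcal G$, the mass $\mu_{\tilde Z}(E_0)$ is uniform on $[0,1]$. Hence $\Psi_0\le(e^{-1/\delta}+2e^{-cN})F(\infty)$.

At $t=P$, the rearrangement argument of Appendix A bounds $\Psi_P$ from below by its value for the ordering by $|T\cdot\hat T|$. We have $\mu_z(|T\cdot\hat T|\ge m)\le2\Lambda e^{-Nm^2/2}\le e^{-\delta N}$. Success therefore implies $\Psi_P\ge(1-o(1))F(\infty)$.

**Increments.** Drop the index $t$, write $Y=Y_E(\tilde Z)$, and evaluate $\chi$, $b$ and $\varphi$ at $\bar\kappa=\max(\kappa,1/\delta)$. Since $1+Y\le\Lambda$, we have $X=0$ when $\kappa>\delta N+\ln\Lambda$. All averages below are restricted to the opposite event.

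On that event, $F'$ is sampled only above $(1-\delta\ln\Lambda)\bar\kappa$. The function $\varphi$ is decreasing and varies at most like a fixed power, so
$$|X|\le(1+C\delta)\,\varphi\,|\ln(1+Y)|.\tag{C2}$$
Given $(T,W_t)$, the set $E$ is fixed and $\tilde Z$ has law $D_T\le\Lambda D_0$. Parts (i) and (iii) of Lemma 1 thus continue to hold. We next show that the sharp constant also survives:
$$\mathbb E\,(Y/\chi)^2\le1+o_\delta(1).\tag{C3}$$

Fix $E$, and let $E'$ be any set with $\mu(E')\ge e^{-2\delta N}$. The average of $\mathbb E_TY_E^2$ over $T\in E'$ is
$$\int(1+Y_{E'})Y_E^2\,dD_0\le\|Y_E\|_2^2+\|Y_{E'}\|_2\|Y_E\|_4^2\le(1+o_\delta(1))\chi^2 .$$
The teachers for which $\mathbb E_TY_E^2$ exceeds this bound therefore have prior mass less than $e^{-2\delta N}$.

For fixed $W_t$, apply this to the initial segments of the ordering whose $\kappa\le2\delta N$ is a multiple of $N^{-k}$. There are at most $N^{k+1}$ of them. Rounding $\kappa$ to this grid changes $Y_E$ by at most $\Lambda N^{-k}=o(\chi)$.

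The posterior density at a teacher with rank variable $\kappa$ is at most $e^\kappa$. The exceptional teachers thus have posterior mass at most $\Lambda N^{k+1}e^{-\delta N}$. Using Lemma 1(i) on them proves (C3).

On $\{Y\ge-1/2\}$, we have $|\ln(1+Y)|\le|Y|e^{|Y|}$, and the negative part of $X$ is at most $2\delta|Y|/b$. By (C2),
$$e^{-X}-1+X\le\frac{1+C\delta}2\,\beta^2\,(Y/\chi)^2\exp\big[(2\delta+2b)|Y|/b\big].$$
Here $b=o_\delta(1)$. By Cauchy–Schwarz and Lemma 1(i) and (iii), dropping the exponential changes the mean by $o_\delta(1)\beta^2$. With (C3), this event contributes at most $(1+o_\delta(1))\beta^2/2$.

On $\{Y<-1/2\}$, we have $X\ge0$, so $e^{-X}-1+X\le X^2/2$. By (A1), $\ln(1+Y)$ has a bounded fourth moment. By Lemma 1(i), $\Pr(Y<-1/2\,|\,T,W_t)\le C\chi^6$. Cauchy–Schwarz bounds this contribution by $C\beta^2\chi(2\delta N)=o_\delta(1)\beta^2$.

Inserting these estimates in (4) proves (C1).

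**Part (a).** Take $\beta=\sqrt2\mathcal L/P$. As $\chi$ is increasing, (5) gives $\kappa/\chi(\kappa)\le C\mathcal L$ on $I_\delta$. Hence $\beta/\chi\le C\mathcal L^2/(P\kappa)=o(N/\kappa)$, so $\varphi=\beta/\chi$ on $I_\delta$. Also $\int_{I_\delta}d\kappa/\chi\sim\sqrt2\mathcal L$. Then (C1) gives $\Sigma\ge(1-o_\delta(1))\mathcal L^2/P$, and we let $\delta\to0$.

**Part (c).** Keep $\delta$ small and fixed, and take $\beta=KN/\mathcal L$ with $K$ constant. Then $P\beta^2=o(N)$, so
$$\liminf\frac\Sigma N\ge\frac12\liminf\int_{I_\delta}\min\Big(\frac K{\mathcal L\chi},\frac\delta\kappa\Big)d\kappa .$$
For even $k$, we have $\kappa/(\mathcal L\chi)=O(1/\ln N)$, and the integral tends to $\sqrt2K$. For odd $k$, it tends to
$$\int_0^\infty\min\Big(\frac{cK}{\sqrt{\mathbb E(u+g)^k}},\frac\delta u\Big)du .$$
Both limits diverge as $K\to\infty$.

**The case $k=1$.** Now $\int_{I_\delta}d\kappa/\chi\sim N\sqrt{2\delta/\lambda}$. Take $\beta$ equal to this quantity divided by $P$. Then $\beta\to0$, so $\varphi=\beta/\chi$ and $\Sigma\ge(1-o_\delta(1))\delta N^2/(\lambda P)$. The choice $\delta=(1-m)m^2/2$ gives the lower bound in (7). ∎

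## Appendix D: Derivation of the upper bounds in Theorem 1

For $k=1$, accumulate $aM_1$ over all $P$ examples. The register ends at $U_0+aT$, plus noise of mean square $O(a^2N/P)$. By (3), $\Sigma\le a^2(N+O(1))/(2\lambda P)$. Taking $a^2$ slightly above $Nm^2/(1-m^2)$ gives the upper bound in (7).

From now on $k\ge2$, and $\Sigma_*\equiv\mathcal L^2/P$ satisfies $1\ll\Sigma_*\ll N$. Note that $P$ is at most polynomial in $N$ and that $P\beta^2=2\Sigma_*$. We write $x=w\cdot T$ and $w^\perp=w-xT$.

### 1. Second moments

**Lemma 2.** *If $|w|^2\sim|w^\perp|^2\sim N$ and $0\le i\le\min(j,j')$, then*
$$\mathbb E_T\big\langle M_j[w^{j-i}],M_{j'}[w^{j'-i}]\big\rangle=\Big(\frac{(j-i)!}{j!}\,\delta_{jj'}+o(1)\Big)\Big(\frac{N^{j+j'}}{\lambda_j\lambda_{j'}}\Big)^{1/2}.$$

*Proof.* First omit the factor $\zeta_k/\lambda$. The expectation is then a sum over the $k!$ matchings between the indices of the two Hermite tensors.

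Add an edge for each trace and for each of the $i$ summed indices. Every matching now splits into $(j+j')/2-i$ paths, each contributing $|w|^2$, and some cycles, each contributing $N$. A cycle either contains a summed index or uses a trace from each tensor. There are thus at most $i+\min(n_j,n_{j'})$ cycles.

For $j\ne j'$, this is below the stated scale by a factor of at least $\sqrt N$. For $j=j'$, the maximum is reached by exactly $2^{n_j}n_j!\,(j-i)!$ matchings.

The same leading term results if $H_k$ is replaced by its conditional expectation given $\xi^\perp$, since this only replaces $N$ by $N-1$ and $w$ by $w^\perp$. Conditional expectation is an orthogonal projection, so the remainder has relatively negligible norm. The projected tensor is independent of $y$, and $\zeta_k$ is bounded. Restoring $\zeta_k/\lambda$ therefore multiplies the leading term by $1/\lambda$. ∎

Together with (10), Lemma 2 gives
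$$\mathbb E_T\big(|u|^2+\|\nabla u\|_F^2\big)=(1+o(1))\beta^2,\tag{D1}$$
because $(j-1)!+(j-1)^2(j-2)!=j!$ for $j\ge2$.

The same count gives three further bounds:

* $\mathbb E_T(T\cdot u)^2=O(\beta^2/N)$;
* $\mathbb E_T(w^\perp\cdot u)^2=O(\beta^2)$;
* every derivative $\nabla^iu$ is $\zeta_k(y)$ times a degree-$k$ polynomial in $\xi$ with $L^2$ norm $O(\beta)$.

The mean update is exactly
$$\mathbb E_Tu=V_t(x)\,T,\qquad V_t(x)=\sum_jg_{t,j}x^{j-1}.$$

### 2. The first phase

For even $k$, put $\bar x_t=0$ and $s_t=(1+g)^t$. We stop when $s_t$ reaches $\sqrt N/\ln^2N$ if $k=2$, or $N^{1/4}\ln N$ if $k\ge4$. By (6), this takes $(1+o(1))P$ steps.

For odd $k$, put $s_t=1$ and stop when $\bar x_t$ reaches $KN^{1/4}$, where $K$ is a large constant. Implied constants in this subsection may depend on $K$. By (10), $g_{t,j}=O(N^{(2-j)/4}/P)$. Hence $V_t'=O(1/P)$ for $|x|\le(K+2)N^{1/4}$, and the increments of $\bar x_t$ are $o(1)$. Each step raises $\int^{\bar x_t^2/2}d\kappa/\chi$ by at least $(1-o(1))\beta$. So this phase takes at most $(1+o(1))P$ steps.

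**Invertibility.** Let $\mathcal R=\sum_{i\ge0}\|\nabla^iu(w,Z)\|_F$. We apply (8) only if $\mathcal R\le\varepsilon$, where $\varepsilon\to0$ slowly. Otherwise we leave $w$ unchanged and set a fresh flag bit. Write $\tilde u$ for the displacement actually made.

Suppose that two unflagged points have the same image. Then $|w-w'|\le2\varepsilon$, and Taylor's formula gives $|w-w'|=|u(w)-u(w')|\le\varepsilon|w-w'|$. So $w=w'$, and the learner is invertible.

**Control of the trajectory.** Put $e_t=(x_t-\bar x_t)/s_t$. Call a state *regular* if
$$|e_t|\le\ln N,\qquad\big|\,|w_t^\perp|^2-N\big|\le N^{3/4}+\sqrt{N\Sigma_*}.$$
Lemma 2 applies to regular states. For them, hypercontractivity gives
$$\Pr(\mathcal R>\varepsilon)\le C\exp\big[-c(\varepsilon/\beta)^{2/k}\big].$$
We have $\beta=o(1/\ln N)$ for $k=2$ and $\beta=o(N^{-1/4})$ for $k\ge3$. So this probability is $N^{-\omega(1)}$ if $\varepsilon$ tends to zero slowly enough. Truncation then changes the moments of $u$ and $\nabla u$ by $N^{-\omega(1)}$.

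Consider the process up to the first irregular state. The drift of $e_t$ is $O(|e_t|/P)$ for odd $k$ and zero for even $k$, up to $N^{-\omega(1)}$. Its martingale part has increments at most $2\varepsilon$ and total conditional variance $O(\Sigma_*/N)=o(1)$. By Gronwall's and Freedman's inequalities, $|e_t|$ exceeds $\ln N$ with probability $N^{-\omega(1)}$.

The process $|w_t^\perp|^2$ has total drift $O(\Sigma_*)$, increments $O(\sqrt N)$ and total conditional variance $O(\Sigma_*)$. Freedman's inequality confines it to the regular range with the same probability.

Thus all states are regular outside an event of probability $N^{-\omega(1)}$. That event is negligible in the expectations below, since $|w_t|\le|w_0|+t$ and the logarithm of each Jacobian is $O(N)$.

Let $t_1$ be the final time of this phase. Doob's and Gronwall's inequalities give $\mathbb Ee_{t_1}^2=O(1)$. For even $k$, they also give $e_{t_1}-x_0\to0$ in probability.

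**Dissipation.** Invertibility gives
$$\Sigma_t=S(W_t|T)-S(W_{t-1}|T)-\mathbb E\ln\det(I+\nabla\tilde u),$$
where $\nabla\tilde u$ means $\nabla u$ on unflagged steps and zero otherwise. The entropies telescope, and the flags contribute $o(1)$. Bounding the final entropies of $w^\perp$ and $x$ by Gaussian cross-entropies yields
$$\Sigma\le\tfrac12\mathbb E\big(|w_{t_1}^\perp|^2-|w_0^\perp|^2\big)+\ln s_{t_1}+\tfrac12\mathbb Ee_{t_1}^2-\sum_t\mathbb E\ln\det(I+\nabla\tilde u)+o(1).$$
The mean update is parallel to $T$, so the first term is at most $\frac12\sum_t\mathbb E|\tilde u|^2+o(1)$. Since $\nabla u$ is symmetric,
$$-\ln\det(I+\nabla\tilde u)\le-\operatorname{tr}\nabla\tilde u+\tfrac{1+2\varepsilon}2\|\nabla\tilde u\|_F^2,\qquad\mathbb E_T\operatorname{tr}\nabla u=V_t'(x).$$
For even $k$, $\sum_tV_t'=t_1g\ge\ln s_{t_1}$. For odd $k$, $\sum_tV_t'=O(1)$ and $s_{t_1}=1$. By (D1), the first phase therefore dissipates at most
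$$(1+o(1))\,P\beta^2/2+O(1)=(1+o(1))\,\Sigma_* .$$
With probability tending to one, its final overlap $|x|/|w|$ is at least
$$m_0=\begin{cases}\ln^{-3}N,&k=2,\\ N^{-1/4},&k\ge4\text{ even},\\ KN^{-1/4}/2,&k\text{ odd}.\end{cases}$$

### 3. The second phase

Let $m_i=2^im_0$, and suppose that the current unit vector $v$ has $|v\cdot T|\ge m_i$, with $m_i<m$. We accumulate $a_iM_k[v^{k-1}]$ in a fresh register over $P_i$ examples, where
$$a_i=A\sqrt N\,m_i^{2-k},\qquad l_i=\sqrt N\,a_i,\qquad P_i=\lceil Pl_i/\mathcal L\rceil ,$$
and $A$ is a constant depending on $m$.

Every component of $M_k[v^{k-1}]$ has bounded variance. By (3), the stage dissipates at most $CNa_i^2/P_i\le C\Sigma_*l_i/\mathcal L$.

The mean displacement is parallel to $T$ and has length at least $A\sqrt N\,m_i$. By Chebyshev's inequality and Gaussian tail bounds, the register ends with
$$|U^\perp|\le3\sqrt N,\qquad|U\cdot T|\ge(A-1)\sqrt N\,m_i,$$
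except with probability $Ca_i^2/P_i+Ce^{-cNm_i^2}$. For large $A$, the new direction $U/|U|$ has overlap at least $\min(2m_i,m)$.

We repeat this until the accuracy $m$ is reached. The ratio $\rho=\sum_il_i/\mathcal L$ is $O(\ln\ln N/\ln N)$ for $k=2$ and $O(1/\ln N)$ for even $k\ge4$. For odd $k$ it is $O(K^{2-k})$, with a constant independent of $K$.

The second phase thus uses $\rho P+O(\ln N)$ examples and dissipates $O(\rho\Sigma_*)$. It fails with probability $O(\rho\Sigma_*/N)+o(1)=o(1)$. Letting $K\to\infty$ slowly, and running the construction with $(1-o(1))P$ in place of $P$, proves part (b). ∎

## Appendix E: Derivation of Theorem 2

**Part (a).** Store the algorithm's random seed in $W_0$. Put $n=P/q$ and $a^2=4\tau^{-2}\ln(2q/\epsilon)$. To answer a query $\phi$, accumulate $a\phi$ in a scalar register over $n$ examples, and return $U_n/a$.

The error is sub-Gaussian with variance parameter $1/a^2+1/(4n)\le2/a^2$. It therefore exceeds $\tau$ with probability at most $\epsilon/q$. By (3), each query dissipates at most $a^2/(8n)$. Summing over the queries proves (a).

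For part (b), we first show that a learner gains little if no single query is informative. As in the quantum adversary method [31], progress is measured by pairwise overlaps. For a prior $\mu$, let
$$V(\mu)=\max_{A\subset\mathcal Z}\operatorname{Var}_{T\sim\mu}D_T(A).$$

**Lemma 3.** *For every prior and every $M\ge e$, the mean payoff of a learner exceeds that of the best fixed decision by at most*
$$\big(12MP\sqrt{V(\mu)}+2\Sigma/\ln M\big)^{1/2}.$$

*Proof.* Let $\rho_T$ be the density of $W_t$ given $T$, with respect to a common dominating measure. Let $\rho_Tu^2$ be its density given $T$ and $Z_t=z$, so that $\mathbb E_Tu^2=1$.

Write $\langle\cdot\rangle$ for the average over $T$ given one example $z$. Define
$$h_z=\langle\sqrt{\rho_T}\rangle,\qquad h=\mathbb E_zh_z,\qquad B_t=\|h\|_2^2 .$$
Then $B_t$ is the mean overlap $\int\sqrt{\rho_T\rho_{T'}}$ of two independent teachers, and $B_0=1$.

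A fixed kernel can only increase such overlaps. Combining this with Jensen's inequality gives
$$B_{t-1}\le\mathbb E_z\|\langle\sqrt{\rho_T}\,u\rangle\|_2^2 .$$
Split $u=u_1+u_2$ with $u_1=\min(u,M)$. Cauchy–Schwarz and the bound $u_1^2+2Mu_2\le\min(u^2,2Mu)$ give, pointwise,
$$\begin{aligned}\langle\sqrt{\rho_T}\,u\rangle^2&\le h_z\big\langle\sqrt{\rho_T}\,(u_1^2+2Mu_2)\big\rangle+\langle\rho_Tu_2^2\rangle\\&\le h\,\langle\sqrt{\rho_T}\,u^2\rangle+2M|h_z-h|\,\langle\sqrt{\rho_T}\,u\rangle+\langle\rho_Tu_2^2\rangle .\end{aligned}$$
Now integrate over the state and average over $z$. The first term gives $B_t$, and the second gives at most $2M\,\mathbb E_z\|h_z-h\|_2$. The third gives at most $\Sigma_t/\ln M$, because
$$\Sigma_t=\mathbb E\int\rho_T\,(u^2\ln u^2-u^2+1)$$
and the bracket is non-negative and at least $u^2\ln M$ for $u>M$.

To bound the second term, let $G$ be a standard Gaussian vector in the span of the functions $\sqrt{\rho_T}$, and let $\gamma(T)=(G,\sqrt{\rho_T})$. For $A=\{z:(G,h_z-h)>0\}$,
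$$\mathbb E_z|(G,h_z-h)|=2\operatorname{Cov}_\mu\big(\gamma(T),D_T(A)\big)\le2\big(V\,\mathbb E_\mu\gamma^2\big)^{1/2}.$$
Averaging over $G$ gives $\mathbb E_z\|h_z-h\|_2\le\sqrt{2\pi V}$. Summing over $t$, we obtain
$$1-B_P\le6MP\sqrt V+\Sigma/\ln M .$$
Finally, replace $W_P$ by the state obtained from an independent teacher. The resulting decision does no better than a fixed one. The payoff changes by at most the mean total variation distance between $\rho_T$ and $\rho_{T'}$, which is at most $\sqrt{2(1-B_P)}$. ∎

**Part (b).** We use a pinning argument [32] to make $V$ small. Start from any prior $\mu_0$. Given $\mu_i$, choose a set $A_i$ attaining $V(\mu_i)$. Observe the bit $b_{i+1}$ that indicates whether a fresh example lies in $A_i$, and let $\mu_{i+1}$ be the posterior.

Let $\tilde Z$ be a further example. Given $b_1,\dots,b_i$, the bits $b_{i+1}$ and $1_{A_i}(\tilde Z)$ have covariance $V(\mu_i)$. By Pinsker's inequality, their mutual information is at least $8V(\mu_i)^2$. The chain rule gives
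$$8\sum_{i<q}\mathbb EV(\mu_i)^2\le I(b_1,\dots,b_q:\tilde Z)\le\ln|\mathcal Z| .$$
So some $i<q$ has $\mathbb E\sqrt{V(\mu_i)}\le(\ln|\mathcal Z|/8q)^{1/4}$.

Under every prior, the given learner has mean payoff at least $v$ and dissipation at most $\Sigma$. Apply Lemma 3 to $\mu_i$ with $\ln M=1+4\Sigma/\epsilon^2$. For the stated $q$, the best fixed decision under $\mu_i$ has mean payoff at least $v-\epsilon$, on average over the bits.

For every prior, therefore, some strategy that observes at most $q$ such bits has mean payoff at least $v-\epsilon$. There are finitely many such strategies. By the minimax theorem, a single mixture of them achieves this payoff for every teacher.

It remains to replace each bit by a coin whose bias is the oracle's answer to $1_{A_i}$, clipped to $[0,1]$. At tolerance $\epsilon/q$, the two procedures can be coupled so that they agree with probability at least $1-\epsilon$. This proves (b). ∎
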